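# Asynchronous Decomposition of LTL Properties over Finite-Domain Data Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component that communicates through data ports samples its inputs when it is scheduled and misses whatever happens in between. Bombardelli and Tonetta showed how to rewrite a local LTL property of such a component into a global one. This paper addresses the converse problem: is a given global property a Boolean combination of local ones? We consider finite port domains, an unconstrained scheduler, and both infinite and finite traces, with the ordinary semantics of LTL on the latter.

When the communication graph has no directed cycle, we prove that the problem is decidable and that LTL is expressively complete for it. An LTL property that is a Boolean combination of *arbitrary* local properties is a Boolean combination of local LTL formulas, and these can be computed. Both statements fail over every graph with a directed cycle. We also classify the weaker question of whether a property is determined by the local traces. It is decidable exactly when the graph is a forest.

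## 1 Introduction

Compositional verification exchanges a property of a system for properties of its components. For asynchronous components connected by data ports, Bombardelli and Tonetta [BT26] provide one direction of this exchange. Their rewriting turns an LTL formula about the local trace of a component into a formula about the global execution.

A designer works in the opposite direction. The global requirement comes first, and the local formulas have to be found. An exact decomposition is particularly useful, because it is valid for every implementation and lets each component be monitored separately. There may be none, for three reasons:

- the requirement depends on the schedule;
- it depends on an unbounded comparison between local traces;
- the necessary local properties cannot be written in LTL.

We determine, for every communication graph, whether the first obstacle can be detected, whether the existence of a decomposition can be decided, and whether the third obstacle can occur.

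### 1.1 Motivating examples

A sensor writes a port $s\in\{ok,warn,fail\}$, initially $ok$. A monitor reads $s$ whenever $run_2$ holds.

**Early warning.** Consider
$$G(s=fail\to G\,s=fail)\ \wedge\ F\big(s=warn\wedge F(run_2\wedge s=fail)\big).$$
This formula orders events of different components, but it decomposes. It holds exactly when the sensor satisfies $G(s=fail\to G\,s=fail)\wedge F\,s=warn$ and the monitor reads $fail$ at some point. Its second conjunct alone does not decompose. If the sensor shows $fail,warn,fail$ and the monitor reads $fail$ once, the local traces do not tell which occurrence was read.

**Lossless sampling.** Require that both components run finitely often and that every change of $s$ is sampled. The local traces determine this property, since it says that they contain equally many changes. No Boolean combination of local properties can compare these two numbers.

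### 1.2 Overall contribution

Fix a communication graph. The input consists of finite-domain ports over that graph and an LTL property. We prove the following classification.

| Graph | Is the property determined by the local traces? | Is it a Boolean combination of local properties? | If so, does local LTL suffice? |
|---|---|---|---|
| Forest | decidable | decidable | always |
| No directed cycle, not a forest | undecidable | decidable | always |
| Directed cycle | undecidable | undecidable | not always |

The main result, Theorem 5.11, gives the positive entries of the last two columns. Without directed cycles, a regular property decomposes if and only if it is determined by the local traces and satisfies one further identity, which we call *overrun tolerance*. The conjunction of these conditions is decidable even where the first alone is not. Corollary 5.12 characterizes, on the same graphs, the conjunctions of local LTL properties. This is the form of composition used in [BT26].

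### 1.3 Outline

Section 2 discusses related work. Section 3 recalls the facts about LTL that we use, and Section 4 states the problem. Section 5 proves the decomposition theorem. Section 6 treats feedback, and Section 7 treats dependence on the schedule. Section 8 concludes.

## 2 Related works

The execution model and the projection on local traces are those of [BT26]. That paper also allows infinite data domains. It translates local properties into global ones and does not consider the converse.

For components that do not communicate, a regular language of finite words that is invariant under rescheduling is a finite union of products of regular languages. This is Mezei's theorem, and star-free languages are treated in [GRS92]. Theorem 5.11 extends this situation from graphs without edges to all directed acyclic graphs.

For components that synchronize on shared events, Boolean combinations of local LTL formulas were studied in [Thi95], and the corresponding transition systems in [CMT99]. Berstel, Boasson and Latteux [BBL05] decide decomposability into regular languages for two such components on finite words. A shared event is seen by all its participants, so the local traces determine the execution up to commutation. Closure under commutation is decidable [PWW98]. With data ports, the local traces do not even determine which write a read has observed.

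Equivalences based on the values read are used in stateless model checking [ACPPT21]. Tripakis [Tri04] proves that determinacy by local observations is undecidable relative to a given regular plant. Here there is no plant, and only the ports restrict the executions.

On finite traces, decomposability asks to separate two rational relations by a recognizable one. Barceló, Figueira and Morvan [BFM26] show that this is undecidable in general, even for automatic relations. Section 6 borrows the device of counting the correct initial configurations of a computation, which goes back to Hunt [Hun82] and appears in [BFM26, Proposition 3.7]. Lemma 5.6 iterates the arch factorization of Hébrard [Héb91].

## 3 LTL over infinite and finite words

Let $A^\infty=A^*\cup A^\omega$, with $\varepsilon^\omega=\varepsilon$. A subset of $A^\infty$ is *regular* if its finite part is regular and its infinite part is $\omega$-regular. On finite words we use the ordinary semantics of LTL, in which a formula can detect the end of the word. Properties written in the weak truncated semantics of [BT26] are special cases.

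A morphism $h$ from $A^*$ to a finite monoid *recognizes* $L$ if membership in $L$ of a product $x_0x_1\cdots$ of finite, possibly empty, words depends only on the sequence $h(x_0),h(x_1),\dots$

A *context* is an expression $p\,\square\,q\,r^\omega$ or $p(\square\,q)^\omega$ with $p,q,r\in A^*$. Two nonempty words are syntactically equivalent if, in every context, both or neither give a word of $L$. The empty word forms a class of its own. The quotient map is the *syntactic morphism* of $L$.

We use Ramsey's theorem and the following standard facts [Arn85, PP04, DG08].

1. Regular sets are effectively closed under Boolean operations and under direct and inverse images of morphisms. Their emptiness is decidable.
2. The syntactic morphism of a regular set is computable, has a finite image, and recognizes the set.
3. A regular set is LTL-definable if and only if it is first-order definable, if and only if its syntactic monoid is aperiodic. The translations are effective. On finite words these are the star-free sets.
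4. If $X,Y$ are star-free and $YY\subseteq Y$, then $XY^\omega$ is LTL-definable.

## 4 Compositional reasoning

### 4.1 Architectures and executions

**Definition 4.1.** An *architecture* has components $1,\dots,n$ and finitely many ports, each with a finite domain. Each component has disjoint sets of input and output ports, and no port is an output of two components. Ports that are not outputs belong to the environment. An output that no component reads is *private*.

The graph of the architecture has an edge $i\to k$ when $k$ reads an output of $i$. The architecture is *over* $G$ if its graph is contained in $G$. A graph is *feed-forward* if it has no directed cycle. It is a *forest* if it has no cycle when directions are ignored, where two opposite edges count as a cycle.

**Definition 4.2.** A *state* is a valuation of all outputs. A *global step* is a tuple $(\sigma,e,R,\sigma')$, where $e$ is a valuation of the environment ports and $R$ is the set of running components. The states $\sigma,\sigma'$ must agree on the outputs of components outside $R$. An *execution* is a finite or infinite sequence of consecutive global steps from a fixed initial state.

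Each $i\in R$ performs the *local step* $(o,x,o')$, where $o,o'$ are its outputs in $\sigma,\sigma'$ and $x$ is its input in $(\sigma,e)$. Let $A_i$ be the set of local steps of $i$. The *local trace* $Pr_i(w)\in A_i^\infty$ is the sequence of its local steps in the execution $w$.

These are the traces of [BT26], written as sequences of steps instead of valuations. The two presentations have the same first-order definable sets. Fixing the initial state loses nothing, since each component sees its own initial outputs and the initial states can be treated one at a time.

### 4.2 Formal problem

**Definition 4.3.** A *property* is a set of executions. A *local property* is a set $Pr_i^{-1}(K)$, where $K\subseteq A_i^\infty$ is arbitrary. It is called regular, or LTL, if $K$ is. A property is

- *decomposable* if it is a finite Boolean combination of local properties;
- *schedule-independent* if executions with the same local traces either both satisfy it or both violate it.

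Every decomposable property is schedule-independent.

### 4.3 Serial executions

Let the architecture be feed-forward, numbered so that $i\to k$ implies $i<k$. Let $A$ be the disjoint union of the $A_i$.

A local step $(o,x,o')$ of $i$ is enabled in a state if the outputs of $i$ are $o$ and the state agrees with $x$ on their common ports. It changes the outputs of $i$ to $o'$. A word over $A$ that can be executed from a state is a *run* from that state. A finite run that returns to its source is a *loop*. A run from the initial state is a *serial execution*. We regard it as an execution by giving default values to unread environment ports.

Every execution has a *serialization* with the same local traces: replace each global step by its local steps, in decreasing order of components. A schedule-independent property is therefore determined by its serial executions.

For a regular property $L$, let $h:A^*\to M$ be the syntactic morphism of its set of serial executions. If $L$ is LTL, this set is first-order definable, because the current value of an output is the last one written. In that case $M$ is aperiodic.

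We write $x|_j$ and $x|_{<j}$ for the subsequences of steps of $j$ and of the components below $j$. The components below $j$ read no other component. Hence $x|_{<j}$ is a run whenever $x$ is, and a loop whenever $x$ is.

**Lemma 4.4.** *A loop is a loop at every state from which it is a run. If $L$ is regular and schedule-independent, and $x,x'$ are finite runs from one state with $x|_i=x'|_i$ for all $i$, then $h(x)=h(x')$.*

*Proof.* Let $x$ be a run from $\sigma$. It is a run from $\sigma'$ exactly when $\sigma'$ agrees with $\sigma$ on all outputs written or read by the components that move in $x$. This gives the first claim. It also shows that $x$ and $x'$ are runs from the same states, with the same targets. In each context, either neither gives an execution or both give executions with the same local traces. ∎

## 5 Decomposition without feedback

In this section the architecture is feed-forward and $L$ is regular. Fix $m\ge1$ such that every $m$-th power in $M$ is idempotent.

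### 5.1 Overrun tolerance

**Definition 5.1.** $L$ is *overrun-tolerant* if, for every loop $z$ and every $j$,
$$h\big(z^m\,(z|_{<j})^m\big)=h(z^m).$$

Informally, after a loop has been repeated many times, the upstream components may continue it while the others wait.

**Lemma 5.2.** *If $L$ is decomposable, then it is overrun-tolerant.*

*Proof.* Fix a nonempty loop $z$, an index $j$ and a context $C$. For $a\ge1$ and $b\ge0$ let
$$w_{a,b}=C[z^{am}(z|_{<j})^{bm}].$$
By Lemma 4.4, all or none of these words are executions. If none is, none belongs to $L$.

Otherwise choose $a<a'$ such that $w_{a,0}$ and $w_{a',0}$ satisfy the same local properties of the decomposition. In $w_{a,a'-a}$, each component has the trace that it has in one of these two executions. Thus $w_{a,a'-a}\in L$ if and only if $w_{a,0}\in L$. By idempotence, $w_{1,1}\in L$ if and only if $w_{1,0}\in L$. ∎

Until Theorem 5.11, we assume that $L$ is schedule-independent and overrun-tolerant. The constants and languages constructed below can be computed whether or not this assumption holds. We write $x\simeq x'$ for finite runs with the same source, target and image under $h$.

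The plan is to take two executions with similar local traces and make these traces equal, one component at a time. To change the trace of $j$, we first delete most steps of the later components. We then reschedule the steps of $j$ inside the unchanged run of the earlier components.

### 5.2 Deleting steps

**Lemma 5.3.** *Let $g$ be a morphism from $A_j^*$ to a finite monoid. There is a computable $c(g)\ge1$ with the following property. From every finite run $x$ without steps of components above $j$, one can delete steps of $j$ to obtain a run $x'\simeq x$ with $g(x'|_j)=g(x|_j)$ and at most $c(g)$ steps of $j$.*

*Proof.* Consider the positions just before the steps of $j$. Colour a pair of positions by their two states and by
$$\big(h(z),\ h(z|_{<j}),\ g(z|_j)\big),$$
where $z$ is the factor between them. Choose $c(g)$ so that any larger number of positions contains a monochromatic triple.

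Such a triple gives $x=p\,z\,z'\,q$, where $z,z'$ are loops at one state and their three images coincide and are idempotent. By overrun tolerance,
$$h(z\,z'|_{<j})=h(z)=h(zz').$$
Replace $z'$ by the loop $z'|_{<j}$. This deletes at least one step of $j$, deletes nothing else, and preserves the image under $g$. Repeat until the bound is met. ∎

**Lemma 5.4.** *Let $\eta_k$, for $k>j$, be morphisms from $A_k^*$ to finite monoids. There is a computable $d$ with the following property. From every finite run $x$, one can delete steps of components above $j$ to obtain $x'\simeq x$ with at most $d$ such steps and with $\eta_k(x'|_k)=\eta_k(x|_k)$ for all $k>j$.*

*Proof.* Treat $k=n,\dots,j+1$ in this order. Suppose that at most $d_k$ steps of components above $k$ remain, where $d_n=0$. They cut the run into at most $d_k+1$ factors. Apply Lemma 5.3 for component $k$ to each factor, and put $d_{k-1}=d_k+(d_k+1)c(\eta_k)$. Take $d=d_j$. ∎

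### 5.3 Replacing a local trace

Fix $j$. An *upstream state* is a valuation of the outputs of the components below $j$. Let $S$ be the number of upstream states.

**Definition 5.5.** A finite run $y$ of the components below $j$ is *$N$-rich* if it is a product of $N$ factors, each of which visits every upstream state visited by $y$. Endpoints count as visited, and factors may be empty.

**Lemma 5.6.** *A finite run with at most $d$ steps of components above $j$ can be written as*
$$x_1a_1x_2\cdots a_{b-1}x_b,\qquad b\le(d+1)N^S,$$
*where each $a_t$ is a step of a component other than $j$, each $x_t$ contains only steps of components $\le j$, and each $x_t|_{<j}$ is $N$-rich.*

*Proof.* We first show that a run $y$ of the components below $j$ that visits $s$ upstream states splits into at most $N^s$ rich factors separated by single steps.

If $s=1$, then $y$ is rich. Otherwise, repeatedly remove the shortest prefix that visits all $s$ states. If this succeeds $N$ times, then $y$ is rich. If not, isolate the last step of each removed prefix. This leaves at most $N$ factors, each visiting fewer than $s$ states, and induction applies.

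Now cut the given run at the steps of components above $j$. Apply the claim to the upstream projection of each factor, and cut that factor at the isolated steps. ∎

**Definition 5.7.** The *type* $\tau(v)$ of $v\in A_j^*$ consists of

- the set of letters of $v$;
- the partial function that $v$ induces on the output valuations of $j$;
- the images of $v$ under all morphisms $A_j^*\to M$.

This defines a morphism to a finite monoid, and only $\varepsilon$ has type $1$. The partial function of a nonempty word has at most one pair, so its square equals its cube. The monoid of types is therefore aperiodic if $M$ is.

**Lemma 5.8.** *For every $\ell\ge1$ there is a computable $N(\ell)$ with the following property. Let $x$ be a finite run of the components $\le j$, with at most $\ell$ steps of $j$, such that $x|_{<j}$ is $N(\ell)$-rich. If $\tau(v')=\tau(x|_j)$, then there is a run $x'\simeq x$ of the components $\le j$ with $x'|_j=v'$. If $|v'|\le\ell$, one can also require $x'|_{<j}=x|_{<j}$.*

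*Proof.* Put $v=x|_j$, and let $x|_{<j}=y_1\cdots y_N$ witness richness. For each letter $a$ of $v$, fix an upstream state in which $a$ is executed in $x$. For $z=y_{s+1}\cdots y_t$, let $z[a]$ be $z$ with $a$ inserted at the first visit to that state.

Colour $(s,t)$ by the upstream endpoints of $z$, by $h(z)$, and by the tuple of all $h(z[a])$. Take $N(\ell)$ large enough to yield $\ell+2$ homogeneous indices. Then
$$x|_{<j}=p\,z_0z_1\cdots z_\ell\,q,$$
where the $z_t$ are loops with the same idempotent image $f$. The value $\mu(a)=h(z_t[a])$ does not depend on $t$. Extend $\mu$ to a morphism $A_j^*\to M$.

For a word $a_1\cdots a_k$ over the letters of $v$, with $k\le\ell$, define
$$W(a_1\cdots a_k)=p\,z_0[a_1]\cdots z_{k-1}[a_k]\,z_k\cdots z_\ell\,q.$$
For $k>\ell$, first repeat $z_\ell$ until there are $k+1$ blocks. In both cases
$$h(W(a_1\cdots a_k))=h(p)\,\mu(a_1\cdots a_k)\,f\,h(q).$$

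The words $v,v'$ have the same letters and lead $j$ between the same outputs. Each inserted step finds its inputs, and no upstream component reads $j$. Thus $W(v)$ and $W(v')$ are runs with the endpoints of $x$.

The run $W(v)$ has the same local projections as $x$, so $h(W(v))=h(x)$ by Lemma 4.4. Equality of types gives $\mu(v)=\mu(v')$. Take $x'=W(v')$. ∎

### 5.4 The local properties

**Definition 5.9.** We define finite families $\mathcal K_j$ of regular subsets of $A_j^\infty$, for $j=n,\dots,1$. For $k>j$, let $\eta_k$ recognize all members of $\mathcal K_k$. Take $d$ from Lemma 5.4, and put
$$\ell=(d+1)c(\tau),\qquad N=N(\ell),\qquad B=(d+1)N^S.$$
The *profile* of $v\in A_j^*$ is
$$\theta(v)=\{(\tau(v_1),\dots,\tau(v_B)) : v=v_1\cdots v_B\},$$
where factors may be empty. The family $\mathcal K_j$ consists of all sets $XY^\omega$, where $X,Y$ are classes of equal profile and $YY\subseteq Y$. We write $u\approx_j u'$ if $u,u'$ belong to the same members of $\mathcal K_j$.

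A factorization of $vv'$ into $B$ factors splits into factorizations of $v$ and $v'$ with at most $B$ factors each. Equality of profiles is therefore a congruence of finite index, and $\{\varepsilon\}$ is one of its classes. By Ramsey's theorem, $\mathcal K_j$ covers $A_j^\infty$.

Each profile class is a Boolean combination of concatenations of type classes. If $M$ is aperiodic, the profile classes are star-free, and all members of $\mathcal K_j$ are LTL-definable by Fact 4.

**Lemma 5.10.** *Let $w,w'$ be serial executions with $w|_j\approx_j w'|_j$. They can be transformed into serial executions with equal local traces of $j$. Each keeps its membership in $L$, its projection on the components below $j$, and the $\approx_k$-class of its local trace for every $k>j$.*

*Proof.* The two traces of $j$ belong to a common set $XY^\omega$. Hence there are factorizations $w=w_0w_1\cdots$ and $w'=w'_0w'_1\cdots$ into finite, possibly empty, runs with
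$$\theta(w_i|_j)=\theta(w'_i|_j)\quad\text{for all }i.$$
If the traces of $j$ are finite, all their steps are put in the first factors. We transform each pair $(x,x')=(w_i,w'_i)$ separately.

1. Apply Lemma 5.4 to both runs. Each now has at most $d$ steps of components above $j$.
2. Write $x=x_1a_1\cdots a_{b-1}x_b$ as in Lemma 5.6, with $b\le B$. Equality of profiles gives $x'|_j=v_1\cdots v_b$ with $\tau(v_t)=\tau(x_t|_j)$.
3. Cut $x'$ into $b$ factors whose projections on $j$ are the $v_t$. Cut each factor again at its at most $d$ steps of components above $j$. Apply Lemma 5.3 with $g=\tau$ to all the parts. The projection on $j$ becomes $\bar v_1\cdots\bar v_b$, where $|\bar v_t|\le\ell$ and $\tau(\bar v_t)=\tau(v_t)$.
4. Apply Lemma 5.3 with $g=\tau$ to each $x_t$. It now has at most $\ell$ steps of $j$, and its upstream projection is still $N$-rich. By Lemma 5.8, replace its projection on $j$ by $\bar v_t$, leaving its upstream projection unchanged.

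Both runs now project on $j$ to $\bar v_1\cdots\bar v_b$. Every operation preserves the endpoints, the image under $h$, the projection below $j$, and the images under $\eta_k$ for $k>j$. Concatenate the transformed factors. The claim follows because $h$ recognizes the serial part of $L$ and $\eta_k$ recognizes the members of $\mathcal K_k$. ∎

**Theorem 5.11.** *Let $L$ be a regular property of a feed-forward architecture. The following are equivalent.*

1. *$L$ is decomposable.*
2. *$L$ is schedule-independent and overrun-tolerant.*
3. *$L$ is a Boolean combination of the properties $Pr_j^{-1}(K)$ with $K\in\mathcal K_j$.*

*These conditions are decidable. If they hold and $L$ is an LTL property, one can compute a Boolean combination of local LTL properties equal to $L$.*

*Proof.* Lemma 5.2 gives (1)⇒(2), and (3)⇒(1) is immediate.

Assume (2), and let $w,w'$ satisfy $Pr_j(w)\approx_j Pr_j(w')$ for all $j$. By schedule independence we may serialize them. Apply Lemma 5.10 for $j=1,\dots,n$. After round $j$, the first $j$ local traces are equal and the others are still equivalent. At the end all local traces are equal, and membership in $L$ has never changed. By schedule independence, $w\in L$ if and only if $w'\in L$. This proves (3).

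To decide (3), compute the families $\mathcal K_j$. They partition the executions into finitely many regular sets. Check that each of these is contained in $L$ or disjoint from it. If $L$ is LTL, every member of every $\mathcal K_j$ is effectively LTL-definable. ∎

The composition $\gamma_P$ of [BT26] is a conjunction of local properties. This form can also be preserved.

**Corollary 5.12.** *An LTL property $L$ of a feed-forward architecture is a conjunction of local LTL properties if and only if*
$$L=\bigcap_j Pr_j^{-1}(Pr_j(L)).$$

*Proof.* Every conjunction of local properties satisfies the equality. Conversely, the equality makes $L$ decomposable. It then suffices to show that $Pr_j(L)$ is a union of $\approx_j$-classes.

Let $w\in L$ be serial and let $u'\approx_j w|_j$. Factorize $w$ and $u'$ with matching profiles, and transform $w$ as in Lemma 5.10. Omit step 3, and use the unshortened words $v_t$ in step 4. Lemma 5.8 allows this when the upstream projection may change. The result belongs to $L$ and has local trace $u'$. ∎

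## 6 Architectures with feedback

Let $G$ contain a directed cycle $1\to2\to\dots\to r\to1$, with $r\ge2$. In the properties below, components outside the cycle never run, which is a local LTL condition.

### 6.1 Pulses

Each component of the cycle has one port read by its successor, initially $\bot$. Write $(a/b)$ for a step that reads $a$ and writes $b$. For a nonempty set $P=\{m_1,\dots,m_k\}$, listed in a fixed order, define
$$\begin{aligned}
send(P)&=(\bot/m_1)\cdots(\bot/m_k)(\bot/\bot),\\
get(c)&=(c/\bot),\\
cell(m,c)&=(m/\bot)(\bot/c)(\bot/\bot).
\end{aligned}$$

A *pulse* is a maximal period in which a port differs from $\bot$. A *reception* is a step that reads a value other than $\bot$. Every reception occurs during a pulse of the predecessor. In all traces below, a component reads $\bot$ between any two receptions. Hence **each pulse serves at most one reception**.

**Proposition 6.1.** *Over $G$ there is an LTL property that is a conjunction of regular local properties but not a Boolean combination of local LTL properties.*

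*Proof.* Require component 1 to perform finitely many rounds $send(\{1\})\,get(1)$, exactly one of which is marked on a private output. Require every other component of the cycle to perform finitely many copies of $cell(1,1)$. Component 2 also flips a private bit in each cell. Finally, require that the marked round has an even number. This is a conjunction of regular local properties.

The $p$-th reception of a component occurs in pulse number at least $p$ of its predecessor. So the $p$-th reception of component 2 precedes the $p$-th reception of component 1, and must occur during the $p$-th pulse of component 1. The parity of the marked round can therefore be read from the private bit of component 2. This makes the property first-order definable.

Take executions with $2k+2$ rounds, marked at round $k+1$ and at round $k+2$. Their local traces differ only for component 1, where they have the forms $a^kba^{k+1}$ and $a^{k+1}ba^k$. By aperiodicity, finitely many LTL formulas cannot distinguish these for large $k$. Exactly one of the executions satisfies the property. ∎

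### 6.2 Encoding a Turing machine

Fix a deterministic Turing machine, started on a blank one-way tape. An accepting configuration is its own successor, and a rejecting one has no successor. A *row* is a configuration, with the state attached to the scanned symbol, followed by any number of blanks.

Let $\Gamma$ be the row alphabet together with a separator $\#$. There is a partial function $\delta:\Gamma^3\to\Gamma$ with the following properties. First, $\delta(a,b,c)=\#$ exactly when $b=\#$. Second, for a row $s$, the function is defined on all windows of $\#s\#$ exactly when the successor of $s$ exists and fits in the same width, and it then computes that successor.

A *pattern* is a word $x=\#s_0\#\cdots\#s_f\#$ whose last row is accepting. A *text* is a word $y=\#u_0\#\cdots\#u_g\#$ whose first row is initial. The *row number* of a position is the number of separators up to and including it, minus one.

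Messages are triples in $\Gamma\times\{0,1,2,3\}\times\mathbb Z_r$. Their entries are called the letter, the tag and the counter.

- A text position $p\ge1$ with row number $k$ has the message $m_p=(y_p,\kappa,p\bmod r)$. Here $\kappa=k$ if $k\le1$, and $\kappa=2+(k\bmod2)$ otherwise.
- A pattern position $p\ge1$ with row number $k$ has the set $P_p$ of all messages $(b,\kappa,p\bmod r)$ such that
$$b=\begin{cases}x_p&\text{if }\kappa\equiv k\pmod2,\\ \delta(x_{p-1},x_p,x_{p+1})&\text{otherwise.}\end{cases}$$
  For $p=1$ we also require $\kappa\le1$. Letters outside $x$ count as $\#$.
- For $2-r\le p\le0$, put $m_p=(\#,0,p\bmod r)$, and let $P_p$ contain all messages with counter $p\bmod r$.

Let $All$ be the set of all messages. The following local traces are *well formed*, for any pattern $x$, text $y$ and numbers $\alpha,\beta\ge0$:
$$\begin{aligned}
\text{component }1:&\quad send(All)^\alpha\ \prod_{p=2-r}^{|x|}\big(send(P_p)\,get(p\bmod r)\big)\ send(All)^\beta,\\
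\text{component }2:&\quad \prod_{p=2-r}^{|y|}cell(m_p,p\bmod r),\\
\text{components }3,\dots,r:&\quad\text{any finite product of blocks }cell(c,c),\ c\in\mathbb Z_r.
\end{aligned}$$

Component 1 also marks its blocks on a private output. For $p\ge1$ the mark records $x_p$ and the parity of its row number. Well-formedness then consists of conditions on neighbouring blocks and on the shape of rows, so it is a local LTL property.

**Lemma 6.2.** *In an execution with well-formed local traces, component 2 has a reception during $send(P_1)$. Its tag, called the* mode, *is $0$ or $1$. In mode $0$, $u_k=s_k$ for all $k\le f$. In mode $1$, $u_{k+1}$ is the successor of $s_k$ for all $k\le f$.*

*Proof.* Follow the reception of component 1 with index $p$ backwards around the cycle. It occurs in the pulse of a cell of component $r$, whose reception occurs in a pulse of component $r-1$, and so on. This ends in a cell of component 2, whose index we call $\rho(p)$. Counters are copied along the way, so $\rho(p)\equiv p\pmod r$.

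For $2\le k\le r$, let $T_k(p)$ be the time of the reception of component $k$ in this chain. Let $T_{r+1}(p)$ be that of component 1. Different values of $p$ use different cells, in increasing order. The pulse of a cell lies between its reception and the next reception of the same component. Therefore
$$T_k(p)<T_{k+1}(p)<T_k(p+1).$$
For $p\ge1$ it follows that
$$T_{r+1}(p-r+1)<T_2(p)<T_{r+1}(p).$$
Thus $m_{\rho(p)}$ is received during $send(P_q)$ for some $q$ with $p-r+2\le q\le p$. Its counter forces $q=p$, so $m_{\rho(p)}\in P_p$. Since each pulse serves at most one reception, $\rho(p+1)=\rho(p)+1$ for $1\le p<|x|$.

No index in $[2-r,0]$ is congruent to $1$ modulo $r$. Hence $\rho(1)$ is a text position, and it is the separator with row number $0$ or $1$. The sets $P_p$ match separators exactly with separators. So the difference between the row numbers of $\rho(p)$ and $p$ is constant and equals the mode. The definition of $P_p$ gives the claim. ∎

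This proof uses only the order of reads and writes within each component, and the fact that a read returns the last value written. It remains valid if every step is split into a read and a later write.

**Theorem 6.3.** *Let $G$ have a directed cycle. From a Turing machine one can compute an architecture over $G$ and an LTL property $L$ such that:*

1. *if the machine rejects, $L$ is a Boolean combination of local LTL properties;*
2. *if the machine accepts, $L$ is not schedule-independent.*

*Consequently, schedule independence is undecidable over $G$, and so is decomposability into LTL, regular or arbitrary local properties.*

*Proof.* Let $L$ say that all local traces are well formed and the mode is $0$. This is first-order definable.

Suppose that the machine rejects, with computation $c_0,\dots,c_T$. For a pattern or a text, let $\lambda$ be the number of initial rows that represent $c_0,c_1,\dots$ in order. Then $\lambda\le T+1$, and each of its values is a local LTL condition. The last row of a pattern is accepting, so $\lambda(x)\le f$.

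By Lemma 6.2, mode $0$ implies $\lambda(y)=\lambda(x)$. Since $u_0$ is initial, mode $1$ implies $\lambda(y)>\lambda(x)$. Thus $L$ is the conjunction of well-formedness with
$$\bigvee_{k\le T+1}\big(\lambda(x)=k\wedge\lambda(y)=k\big).$$

Suppose that the machine accepts. Pad $c_0,\dots,c_T$ to a common width $D-1$, with $D$ divisible by $r$. Take
$$x=\#c_0\#\cdots\#c_T\#,\qquad y=x\,c_T\#,\qquad\alpha=\beta=D.$$
For every index $p$ of component 1, both $m_p$ and $m_{p+D}$ belong to $P_p$.

A round can be scheduled as follows. Component 2 reads its message while component 1 displays it. Component 1 completes its $send$. The counter then passes around the cycle to the $get$. There are two executions built from such rounds.

- In the first, the initial $D$ pulses of component 1 are missed, and round $p$ uses cell $p$ of component 2. The final $D$ pulses serve the remaining cells, whose own pulses are missed.
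- In the second, the initial $D$ pulses serve the first $D$ cells, whose own pulses are missed. Round $p$ uses cell $p+D$, and the final $D$ pulses are missed.

Components $3,\dots,r$ perform one cell per round, with the same counters in both executions. So all local traces agree, while the modes are $0$ and $1$.

The last claim follows because no decidable set separates the accepting machines from the rejecting ones. ∎

## 7 Schedule independence

### 7.1 Forests

**Theorem 7.1.** *Schedule independence of regular properties is decidable over forests.*

*Proof.* First test whether serialization preserves membership in $L$. This is necessary, and it is decidable because serialization is a morphism. We may then consider only serial executions.

Add edges without ports to make the graph a tree. An edge $e$ divides the components into the side $U$ of its writer and the side $D$ of its reader. Write $w\sim_e w'$ if $w|_U=w'|_U$ and $w|_D=w'|_D$.

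*Reduction to one edge.* We show by induction on the tree that executions $w,w'$ with the same local traces are connected by a finite chain of relations $\sim_e$.

Remove a leaf $k$, treating its outputs as environment ports, and take a chain for the remaining executions. We lift this chain, starting from $w$. For a link $\sim_e$, the projection on the side containing the neighbour of $k$ does not change. Insert the steps of $k$ in the same order relative to that side as before. Any steps of $k$ that follow all steps of that side are shuffled into the remaining suffix. This gives an execution, because $k$ interacts only with its neighbour. The last lifted execution is related to $w'$ by the edge of $k$.

*Two tests.* It remains to decide invariance under each $\sim_e$. Consider the following conditions.

- (a) $h(az)=h(za)$ whenever $a$ is a step of $D$, $z$ is a finite word of steps of $U$, and both products are runs from a common state.
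- (b) $pz^\omega\in L$ if and only if $p(z\,z|_U)^\omega\in L$, for every finite execution $p$ and loop $z$ at its target.

Both are necessary for schedule independence. Both are decidable, since one can compute all tuples formed by the source, target, $h(z)$ and $h(z|_U)$ of a finite run $z$. We show that together they imply invariance under $\sim_e$.

*Finite runs.* Condition (a) implies that finite runs from one state with equal projections on $U$ and $D$ have equal images. Indeed, take the last step of $D$. In the run where it occurs earlier, move it right to its position in the other run. Then use induction on the prefixes before it. This settles $w\sim_e w'$ whenever one of the two projections is finite, because $w,w'$ then have a common suffix after prefixes with equal projections.

*Infinite projections.* By Ramsey's theorem, write $w=w_0w_1\cdots$ and $w'=w'_0w'_1\cdots$ with $w_t|_U=w'_t|_U=y_t$, so that for $t\ge1$:

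- $w_t$ and $w'_t$ are loops;
- $h(w_t)$, $h(w'_t)$ and $h(y_t)$ are idempotent and independent of $t$;
- all $y_t$ visit the same valuations of the outputs of $U$.

Let $n_t,n'_t$ count the steps of $D$ through factor $t$. By merging factors, ensure that $\max(n_t,n'_t)\le\min(n_{t+1},n'_{t+1})$. For any exponents $k_t\ge1$, condition (b) shows that
$$\hat w=w_0\prod_{t\ge1}w_ty_t^{k_t},\qquad \hat w'=w'_0\prod_{t\ge1}w'_ty_t^{k_t}$$
have the same membership in $L$ as $w$ and $w'$, respectively.

Build a third execution, starting with $w_0$. Its factor $t\ge1$ is $y_t^{k_t+1}$ with the next steps of $D$ inserted. Insert enough to bring their total to $n_t$ for even $t$ and to $n'_t$ for odd $t$. Each of these steps occurs in some $w_s$ with $s\ge1$, so it finds its input from $U$ in every copy of $y_t$. The construction is therefore possible for large $k_t$.

At the even cuts, the prefixes of this execution have the same two projections as those of $\hat w$. At the odd cuts they match $\hat w'$. By the finite case and recognition, all three executions have the same membership in $L$. ∎

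### 7.2 Other graphs

Lossless sampling is schedule-independent. A property can use it to make several components act as one, and so turn an undirected cycle into a feedback loop.

**Theorem 7.2.** *If $G$ is not a forest, schedule independence of LTL properties over $G$ is undecidable.*

*Proof.* By Theorem 6.3 we may assume that $G$ is feed-forward. Take an undirected cycle with $q\ge3$ edges. Two of its edges point the same way around the cycle. Removing them leaves two paths, with an edge from each path to the other. Each path will simulate one component of Section 6.2, for $r=2$. It has a reading end and a writing end, which may coincide.

Define $L'$ by the following conditions.

1. Components outside the cycle never run. Each other component makes a finite number of steps, divisible by $2q$, and shows its step count modulo $2q$ on a clock port.
2. On every edge inside a path, step $t$ of the reader reads the clock value $t\bmod2q$. The reader and the writer make equally many steps.
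3. The writing end of a path changes the simulated outputs only in steps congruent to $q+1$ modulo $2q$.
4. The simulated traces are well formed, and the mode is $0$. Here simulated step $k$ consists of the read in step $2q(k-1)+1$ of the reading end and the write in step $2q(k-1)+q+1$ of the writing end.

In condition 2, the clock values force at least one new step of the writer before each read. Equality of the totals is thus equivalent to there being exactly one such step each time, with none left over. This is a first-order condition.

It follows that the step counts of neighbours in a path always differ by at most one. Those of its two ends differ by at most $q-2$. The simulated reads and writes therefore occur in their intended order. Hence $L'$ is first-order definable, and Lemma 6.2 applies with split steps.

If the machine rejects, the simulated traces determine the mode, as in Theorem 6.3. All other conditions concern only local traces, so $L'$ is schedule-independent.

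If the machine accepts, take the two executions from that proof. Replace each step by $2q$ rounds in which every component of its path moves once, in topological order. The resulting executions have the same local traces, and exactly one belongs to $L'$. As before, this proves undecidability. ∎

## 8 Conclusions

For finite-domain data ports and an unconstrained scheduler, feedback is the exact obstacle to inverting asynchronous composition. Without it, one can decide whether an LTL requirement has a local decomposition and compute one in LTL. Any directed cycle destroys both decidability and expressive completeness. Schedule independence alone has a different boundary, since it is decidable only over forests.

The bounds in Definition 5.9 grow by several exponentials with each component, and we have not determined the optimal complexity or the optimal size of the local formulas. Two further problems are to treat infinite port domains and to identify scheduling constraints under which Theorem 5.11 remains true.
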